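\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gph}{\operatorname{gph}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\title{A Pointwise Proof of the Stochastic Euler Inclusion in Nonconvex
Dynamic Programming, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mordukhovich and Sagara stated a stochastic Euler inclusion, together with a
generalized gradient inclusion for the value function, for nonconvex and
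nonstationary dynamic programming (DP) in separable Banach spaces. We show by
elementary examples that both statements are false as printed, and we give
short proofs of corrected versions. The Euler inclusion must contain a
conditional expectation. We derive it from one measurable selection argument,
without differentiating the value function or any integral functional. The
proof covers all $1\le p\le\infty$, needs no regularity of costs or
constraints, and also applies to limiting subgradients in Asplund spaces. It
gives the original expectation-free formula whenever the cost of the next
period, evaluated at the next optimal action, is already known today.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a simple derivation of necessary
optimality conditions for the infinite horizon stochastic DP model of
Mordukhovich and Sagara \cite{ms19}. In this model the decisions are adapted
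$L^p$ mappings into separable Banach spaces, the costs are Lipschitzian, and
nothing is assumed to be convex or stationary. The main result of \cite{ms19}
is a \emph{stochastic Euler inclusion} (Theorem~4.3 there). It is accompanied
by a generalized gradient inclusion for the value function (Theorem~4.2 there).

\emph{Neither result can be proved as printed.} The first fails on a
probability space with two points, and the second fails in a deterministic
problem on the real line. We therefore prove corrected statements. In the Euler
inclusion, the cost of the next period has to be conditioned on present
information, and viability has to be imposed in the next period. For the value
function we add inner semicontinuity of the policy multifunction, and we assert
strict differentiability in the Fr\'echet sense only for $p>1$. Examples show
that none of these changes can be omitted. In other respects our hypotheses are
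weaker than those of \cite{ms19}.

The argument in \cite{ms19} differentiates in $L^p$ and then passes to
individual states. It relies on an envelope theorem, an abstract Euler
inclusion, duality of vector-valued $L^p$ spaces, Clarke's theorems on integral
functionals, and formulas for tangent and normal cones to sets of measurable
selections. We reverse the order. We first show that the optimal decision
solves a minimization problem in almost every state, and then apply the Fermat
rule to that problem. None of the five tools just listed is needed for this,
and the regularity assumptions disappear with them.

The ingredients of our proof are classical. Holding a future action fixed is
the device of Benveniste and Scheinkman \cite{bs79}; see \cite{cs12,rz20} for
envelope theorems and Euler equations without concavity. Conditional
expectations of integrands go back to Bismut \cite{bi73}. Their use with
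pointwise minimization in DP is due to Rockafellar and Wets \cite{rw76} and
Evstigneev \cite{ev76}; see also \cite{pp18}. Necessary conditions for
nonconvex multistage programs with finite-dimensional decisions are given in
\cite{or05,dr21}. Our treatment of the value function keeps the basic
inequality from the proof of \cite[Theorem~3.1]{ms19}. It combines this
inequality with Fatou's lemma, as in \cite[Section~2.7]{cl83}, and with a
Hahn--Banach argument of Strassen \cite{st65}. What we contribute is the
counterexamples, the corrected statements, and the short route to them.

Section~2 collects the background material. Section~3 describes the model and
presents the counterexamples. Section~4 contains the main theorem and its
proof, followed by the results on random subgradients and on the value
function. Section~5 offers some final comments.

\section{Preliminaries from Variational Analysis and Measure Theory}

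The first subsection fixes notation and recalls the Fermat rule. The second
contains the two facts from measure theory on which the main proof rests.

\subsection{Subdifferentials and the Fermat Rule}

Let $\phi$ be a locally Lipschitzian function on a Banach space $E$. Its
\emph{generalized directional derivative} and \emph{generalized gradient}
\cite{cl83} are
\begin{gather*}
\phi^\circ(\bar y;e):=\limsup_{y\to\bar y,\ \theta\downarrow0}
\frac{\phi(y+\theta e)-\phi(y)}{\theta},\\
\partial^\circ\phi(\bar y):=\{y^*\in E^*\mid
\langle y^*,e\rangle\le\phi^\circ(\bar y;e)\text{ for all }e\in E\}.
\end{gather*}
The function $\phi^\circ(\bar y;\cdot)$ is sublinear and inherits the Lipschitz
constant of $\phi$, and $\partial^\circ\phi(\bar y)$ is nonempty. We call
$\phi$ \emph{regular} at $\bar y$ if the one-sided directional derivative
$\phi'(\bar y;e)$ exists and equals $\phi^\circ(\bar y;e)$ for all $e$. As in
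\cite{ms19}, \emph{strict differentiability} at $\bar y$ means that
\[
\phi(y')-\phi(y)-\langle\nabla\phi(\bar y),y'-y\rangle=o(\|y'-y\|)
\quad\text{as }y,y'\to\bar y .
\]
It implies regularity and $\partial^\circ\phi(\bar y)=\{\nabla\phi(\bar y)\}$.

Let $d_C$ be the distance function of a set $C\ni\bar y$. The \emph{generalized
normal cone} $N^\circ(\bar y;C)$ is the weak$^*$ closure of
$\bigcup_{L>0}L\,\partial^\circ d_C(\bar y)$. We write $\partial$ for the
\emph{limiting subdifferential} of \cite{mo06} and put
$N(\bar y;C):=\bigcup_{L>0}L\,\partial d_C(\bar y)$.

Both subdifferentials are positively homogeneous and contain $0$ at a local
minimizer. For Lipschitzian functions the sum rule
$\partial^\circ(\phi_1+\phi_2)\subset\partial^\circ\phi_1+\partial^\circ\phi_2$
holds in every Banach space \cite[Proposition~2.3.3]{cl83}, and the same rule
holds for $\partial$ in Asplund spaces \cite[Theorem~3.36]{mo06}. A separable
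space is Asplund exactly when its dual is separable. The following consequence
is Clarke's exact penalization \cite[Proposition~2.4.3]{cl83}.

\begin{prop}[\bf Fermat rule]\label{fermat}
Let $\phi_1,\phi_2$ be Lipschitzian on $E$, and let $L>0$ be a Lipschitz
constant of $\phi:=\phi_1+\phi_2$. If $\bar y$ is a local minimizer of $\phi$
on $C$, then
\[
0\in\partial^\circ(\phi_1+Ld_C)(\bar y)+\partial^\circ\phi_2(\bar y)
\subset\partial^\circ\phi_1(\bar y)+\partial^\circ\phi_2(\bar y)
+N^\circ(\bar y;C).
\]
If $E$ is Asplund, the same holds with $\partial$ and $N$.
\end{prop}
\begin{proof}
If $y$ is near $\bar y$, then so are the points $c\in C$ that almost attain
$d_C(y)$. For them $\phi(\bar y)\le\phi(c)\le\phi(y)+L\|y-c\|$. Thus $\bar y$
is an unconstrained local minimizer of $\phi+Ld_C$, and the sum rule applies.
\end{proof}

\subsection{Measurable Selections and Conditional Integrands}

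Fix a complete probability space $(\Omega,\Sigma,\mu)$ and conjugate exponents
$p,q\in[1,\infty]$. The letters $\F$ and $\G$ denote sub-$\sigma$-algebras of
$\Sigma$, and $\B(Y)$ is the Borel $\sigma$-algebra of $Y$. We quote the
standard selection theorem from \cite[Theorems~III.22 and III.23]{cv77}.

\begin{prop}[\bf measurable selection]\label{select}
Let $\G$ be complete, and let $Y$ be a Suslin space, for instance a separable
Banach space or its dual with the weak$^*$ topology. If $S\in\G\otimes\B(Y)$,
then the projection $A$ of $S$ on $\Omega$ belongs to $\G$, and there is a
$\G$-measurable $\sigma\colon A\to Y$ with $(\omega,\sigma(\omega))\in S$ for
all $\omega\in A$.
\end{prop}

Let $E$ be a separable Banach space, and let $D\subset E$ be a countable dense
$\mathbb{Q}$-linear subspace. Denote by $L^p(\F;E)$ the Bochner space of
$\F$-measurable mappings. Each of its elements is a uniform limit of $D$-valued
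elements.

We call $\psi\colon E\times\Omega\to\R$ an \emph{$\F$-integrand} if
$\psi(y,\cdot)$ is $\F$-measurable and integrable for each $y$, and
$\psi(\cdot,\omega)$ has Lipschitz constant $k(\omega)$ for some
$k\in L^q(\mu)$. Such a function is $\B(E)\otimes\F$-measurable. We write
$\psi(g)$ for $\omega\mapsto\psi(g(\omega),\omega)$, and we suppress $\omega$
in the same way elsewhere. By H\"older's inequality, $\psi(g)$ is integrable
for every $g\in L^p(\Sigma;E)$.

\begin{prop}[\bf conditional integrands]\label{cond}
For every $\Sigma$-integrand $\psi$ there is a $\G$-integrand $\Psi$, denoted
by $\EE[\psi\mid\G]$, such that
\begin{equation}\label{subst}
\Psi(g)=\EE[\psi(g)\mid\G]\quad\text{a.e.\ for every }g\in L^p(\G;E).
\end{equation}
The functions $\Psi(\cdot,\omega)$ are unique outside a null set. If $\psi$ is
itself a $\G$-integrand, then $\Psi=\psi$.
\end{prop}
\begin{proof}
For $y\in D$ choose a version $\Psi(y,\cdot)$ of $\EE[\psi(y,\cdot)\mid\G]$.
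Outside one null set in $\G$, the function $\Psi(\cdot,\omega)$ has Lipschitz
constant $\EE[k\mid\G](\omega)$ on $D$. Extend it to $E$ by continuity, and put
$\Psi:=0$ on the null set. If $g$ is $D$-valued, then \eqref{subst} holds on
each of the sets $\{g=y\}\in\G$. Uniform approximation gives \eqref{subst} in
general. The last two assertions follow by taking constant $g\in D$.
\end{proof}

\section{Stochastic Dynamic Programming}

We first recall the model of \cite{ms19} and the two assertions made about it.
Then we show how these assertions fail.

\subsection{Description of the Model}

Let $\Sigma_0\subset\Sigma_1\subset\cdots$ be complete sub-$\sigma$-algebras
generating $\Sigma$, and put $\Sigma_{-1}:=\Sigma_0$. For $t=0,1,\dots$ we are
given a separable Banach space $E_t$, a constraint multifunction
$\Phi_t\colon E_t\times\Omega\rightrightarrows E_{t+1}$, and a cost
$\varphi_t\colon E_t\times E_{t+1}\times\Omega\to\R$. Subscripts $x$ and $y$
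on derivatives refer to the first and second arguments of $\varphi_t$. The
following conditions are Assumptions~4.1 and 4.2 of \cite{ms19}, and they are
in force from now on.

\begin{assmp}\label{standing}
{\bf(i)} $\gph\Phi_t\in\B(E_t)\otimes\Sigma_t\otimes\B(E_{t+1})$, and
$\varphi_t$ is $\B(E_t)\otimes\B(E_{t+1})\otimes\Sigma_t$-measurable.

{\bf(ii)} There is $\alpha\in L^1(\mu)$ such that, for all $\omega$,
\[
\sum_{t\ge0}\sup\{|\varphi_t(x,y,\omega)|\mid x\in E_t,\ y\in\Phi_t(x,\omega)\}
\le\alpha(\omega).
\]

{\bf(iii)} There are $k_t\in L^q(\mu)$ such that, for all values of the
arguments,
\[
|\varphi_t(x,y,\omega)-\varphi_t(x',y',\omega)|
\le k_t(\omega)(\|x-x'\|+\|y-y'\|).
\]
\end{assmp}

Put $X_t:=L^p(\Sigma_{t-1};E_t)$. For $f\in X_t$ and $g\in X_{t+1}$ define
\begin{align*}
\Gamma_t(f)&:=\{g\in X_{t+1}\mid g(\omega)\in\Phi_t(f(\omega),\omega)
\text{ a.e.}\},\\
u_t(f,g)&:=\int\varphi_t(f(\omega),g(\omega),\omega)\,d\mu,\\
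v_t(f)&:=\inf\Big\{\sum_{s\ge t}u_s(f_s,f_{s+1})\ \Big|\
f_t=f,\ f_{s+1}\in\Gamma_s(f_s)\text{ for }s\ge t\Big\}.
\end{align*}
The \emph{value function} $v_t$ is bounded below by $-\int\alpha\,d\mu$, and
its definition gives
\begin{equation}\label{bellman}
v_t(f)\le u_t(f,g)+v_{t+1}(g)\quad\text{for all }g\in\Gamma_t(f).
\end{equation}
The \emph{policy multifunction} $G_t$ assigns to $f$ the set of
$g\in\Gamma_t(f)$ for which \eqref{bellman} is an equality of finite numbers.
(Finiteness is part of the definition of optimality in \cite{ms19}.)

\begin{dfn}[\bf viability and inner semicontinuity]
Let $\bar g\in G_t(\bar f)$.

{\bf(i)} $G_t$ is \emph{locally upper viable} around $\bar f$ if
$G_t(f)\subset\Gamma_t(f')$ for all $f,f'$ in some neighborhood of $\bar f$.

{\bf(ii)} $G_t$ is \emph{inner semicontinuous} at $(\bar f,\bar g)$ if
$G_t(f)\ne\emptyset$ for $f$ near $\bar f$ and $d_{G_t(f)}(\bar g)\to0$ as
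$f\to\bar f$.
\end{dfn}

Suppose that $\bar g\in G_t(\bar f)$, that $G_t$ is locally upper viable around
$\bar f$, and that the costs are regular everywhere. Under these hypotheses
\cite{ms19} asserts the following.

\begin{description}
\item[(E)] \cite[Theorem~4.3]{ms19}. Let $\Phi_t(\bar f(\omega),\omega)$ be
closed and tangentially regular at $\bar g(\omega)$ a.e., as is the case for
closed convex sets. Let $\bar h\in G_{t+1}(\bar g)$ be the value at $\bar g$ of
a selection of $G_{t+1}$. Then
\begin{equation}\label{printed}
0\in\partial^\circ_y\varphi_t(\bar f,\bar g)
+\partial^\circ_x\varphi_{t+1}(\bar g,\bar h)
+N^\circ(\bar g;\Phi_t(\bar f))\quad\text{a.e.}
\end{equation}
\item[(V)] \cite[Theorem~4.2]{ms19}. The function $v_t$ is Lipschitzian, and
each element of $\partial^\circ v_t(\bar f)$ is given by a weak$^*$
$\Sigma_t$-measurable selection of $\partial^\circ_x\varphi_t(\bar f,\bar g)$.
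If the costs are strictly differentiable, then so is $v_t$ at $\bar f$.
\end{description}
We read the Lipschitz property in (V) as local around $\bar f$, as it is in
\cite[Theorem~3.1]{ms19}, from which it is derived.

\subsection{Counterexamples}

In all the examples $E_t=\R$, and $\varphi_t=0$ and $\Phi_t=\{0\}$ unless
stated otherwise. The costs are smooth, bounded and Lipschitzian, and the
constraint sets are compact intervals. Since $\Phi_0$ is constant, $G_0$ is
locally upper viable. Hence Assumption~\ref{standing} and all the hypotheses of
(E) and (V) hold at $t=0$ and $\bar f=0$. The exponent $p$ is arbitrary except
in the last example.

\begin{exa}[\bf the expectation cannot be omitted]\label{ex1}
Let $\Omega=\{-1,1\}$ with equal probabilities. Let $\Sigma_0$ be trivial, and
let $\Sigma_t=2^\Omega$ for $t\ge1$. Take
\[
\Phi_0=[-1,1],\qquad\varphi_0(x,y,\omega)=1-\cos y,\qquad
\varphi_1(x,y,\omega)=\omega\sin x .
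\]
The elements of $X_1$ are constants, so $u_1=0$ and $v_1=0$. The unique optimal
actions are $\bar g=\bar h=0$. Inclusion \eqref{printed} reads
$0\in\{0\}+\{\omega\}+\{0\}$, which is false in both states. Here every $G_t$
is constant, single-valued, and locally upper viable around every point.
\end{exa}

The example locates the gap in the last step of the proof of (E). Three
functionals are shown there to have sum zero on $X_{t+1}$. This space contains
only $\Sigma_t$-measurable mappings, while the density of the middle functional
is only $\Sigma_{t+1}$-measurable. What vanishes is therefore the conditional
expectation of the sum of the densities.

\begin{exa}[\bf viability is needed in the next period]\label{ex2}
Let $\Omega$ be a single point, and take
\[
\Phi_0=[-1,1],\quad\Phi_1(x)=\{x\},\quad
\varphi_0(x,y)=\sin y,\quad\varphi_1(x,y)=-\sin y .
\]
Every admissible program has cost $0$. At $\bar g=\bar h=0$, inclusion
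\eqref{printed} reads $0\in\{1\}$. This defect is probably a slip of the index,
since \cite[Theorem~3.3]{ms19} does assume viability of $G_{t+1}$.
\end{exa}

\begin{exa}[\bf a kink of the value function]\label{ex3}
Let $\Omega$ be a single point, $\Phi_0=[-\pi/2,\pi/2]$, and
$\varphi_0(x,y)=\sin x\sin y$. Then $v_0(x)=-|\sin x|$ is not differentiable at
$0$. Moreover, $\partial^\circ v_0(0)=[-1,1]$ is not contained in
$\partial^\circ_x\varphi_0(0,\bar g)=\{\sin\bar g\}$ for any
$\bar g\in G_0(0)$. Thus (V) fails.
\end{exa}

\begin{exa}[\bf the case $p=1$]\label{ex4}
Let $p=1$, let $\Omega=[0,1]$ with Lebesgue measure, and let $\Sigma_t=\Sigma$
for all $t$. Take $\varphi_0(x,y,\omega)=\sin x$. Then $G_0=\{0\}$ is inner
semicontinuous, and $v_0(f)=\int\sin f\,d\mu$ has the G\^ateaux derivative
$w\mapsto\int w\,d\mu$ at $0$. For $w=\pi1_A$ we get
$v_0(w)-v_0(0)-\int w\,d\mu=-\|w\|_1$, however small $\mu(A)$ is. Hence, as is
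well known, $v_0$ is not Fr\'echet differentiable at $0$.
\end{exa}

\section{Necessary Conditions for Optimality}

The first subsection contains the main theorem and its complete proof. The
second moves the conditional expectation outside the generalized gradient, and
the third corrects assertion (V).

\subsection{The Stochastic Euler Inclusion}

Let $\bar g\in G_t(\bar f)$ and $\bar h\in G_{t+1}(\bar g)$. The only viability
we need is that, for some $r>0$,
\begin{equation}\label{viab}
\bar h\in\Gamma_{t+1}(g)\quad\text{whenever }g\in\Gamma_t(\bar f)
\text{ and }\|g-\bar g\|_\infty\le r .
\end{equation}
Since $\|\cdot\|_p\le\|\cdot\|_\infty$, this holds if $G_{t+1}$ is locally
upper viable around $\bar g$. Define the cost of the next period and its
conditional expectation by
\[
\psi(y,\omega):=\varphi_{t+1}(y,\bar h(\omega),\omega),\qquad
\Psi:=\EE[\psi\mid\Sigma_t].
\]
Here $\psi$ is a $\Sigma_{t+1}$-integrand, because
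$|\psi(y,\cdot)|\le\alpha+k_{t+1}\|y-\bar g\|$ a.e. In the same way
$\varphi_t(\bar f(\omega),y,\omega)$ is a $\Sigma_t$-integrand.

\begin{thm}[\bf stochastic Euler inclusion]\label{main}
Let $1\le p\le\infty$, and let $\bar g\in G_t(\bar f)$ and
$\bar h\in G_{t+1}(\bar g)$ satisfy \eqref{viab}. Then for a.e.\ $\omega$ the
point $\bar g(\omega)$ is a local minimizer of
\[
F(y,\omega):=\varphi_t(\bar f(\omega),y,\omega)+\Psi(y,\omega)
\quad\text{on}\quad M(\omega):=\Phi_t(\bar f(\omega),\omega),
\]
and
\begin{equation}\label{euler}
0\in\partial^\circ_y\varphi_t(\bar f,\bar g)+\partial^\circ\Psi(\bar g)
+N^\circ(\bar g;\Phi_t(\bar f))\quad\text{a.e.}
\end{equation}
Furthermore:

{\bf(i)} If $\varphi_{t+1}(y,\bar h(\cdot),\cdot)$ is $\Sigma_t$-measurable for
each $y$, in particular if $\Sigma_{t+1}=\Sigma_t$, then the expectation-free
inclusion \eqref{printed} holds.

{\bf(ii)} If $E_{t+1}$ is Asplund, then \eqref{euler} and assertion {\rm(i)}
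also hold with $\partial$ and $N$ in place of $\partial^\circ$ and $N^\circ$.
\end{thm}
\begin{proof}
Let $g\in\Gamma_t(\bar f)$ and $\|g-\bar g\|_\infty\le r$. By \eqref{viab} we
may apply \eqref{bellman} twice to get
\[
v_t(\bar f)\le u_t(\bar f,g)+u_{t+1}(g,\bar h)+v_{t+2}(\bar h).
\]
For $g=\bar g$ this is an equality of finite numbers. By \eqref{subst}, the
first two terms on the right add up to $\int F(g)\,d\mu$. Hence
\begin{equation}\label{intmin}
\int F(\bar g)\,d\mu\le\int F(g)\,d\mu .
\end{equation}

Consider the set of nearby feasible improvements
\[
S:=\{(\omega,y)\mid y\in M(\omega),\ \|y-\bar g(\omega)\|\le r,\
F(y,\omega)<F(\bar g(\omega),\omega)\}.
\]
It belongs to $\Sigma_t\otimes\B(E_{t+1})$, because $F$ is a
$\Sigma_t$-integrand and $\gph M$ is the preimage of $\gph\Phi_t$ under
$(\omega,y)\mapsto(\bar f(\omega),\omega,y)$. Take its projection $A$ and a
selection $\sigma$ from Proposition~\ref{select}. Put $g:=\sigma$ on $A$ and
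$g:=\bar g$ elsewhere. Then $\|g-\bar g\|_\infty\le r$ and
$g\in\Gamma_t(\bar f)$. Also $F(g)\le F(\bar g)$, with strict inequality on
$A$. Therefore \eqref{intmin} forces $\mu(A)=0$, which is the claimed
minimality.

Proposition~\ref{fermat}, applied for each fixed $\omega$, now gives
\eqref{euler} and its limiting version. Under the hypothesis of (i) we have
$\Psi=\psi$, so that \eqref{euler} is \eqref{printed}.
\end{proof}

\subsection{Representation by Random Subgradients}

Let $E$ and $D$ be as in Section~2.2. Denote by $L^q_{w^*}(\F;E^*)$ the space
of mappings $\xi\colon\Omega\to E^*$ such that $\langle\xi,y\rangle$ is
$\F$-measurable for each $y\in E$ and $\|\xi(\cdot)\|\in L^q(\mu)$. We write
$\eta=\EE[\xi\mid\G]$ if $\langle\eta,y\rangle=\EE[\langle\xi,y\rangle\mid\G]$
a.e.\ for each $y$.

Let $\chi$ be an $\F$-integrand, and let $z\in L^p(\F;E)$. By continuity of
$\chi(\cdot,\omega)$,
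\begin{equation}\label{count}
\chi^\circ(z;e)=\lim_{n\to\infty}\
\sup_{\substack{d\in D,\ \|d\|<1/n\\ \theta\in\mathbb{Q},\ 0<\theta<1/n}}
\frac{\chi(z+d+\theta e)-\chi(z+d)}{\theta}
\end{equation}
for all $\omega$ and all $e\in E$. The suprema are countable, so
$\chi^\circ(z;\cdot)$ is again an $\F$-integrand. The next statement is a
variant of \cite[Theorem~1]{st65}. We include its proof.

\begin{prop}[\bf densities of dominated functionals]\label{density}
Let $\chi$ and $z$ be as above, and let $\G\subset\F$. Suppose that a linear
functional $\ell$ on $L^p(\G;E)$ satisfies
$\ell(w)\le\int\chi^\circ(z;w)\,d\mu$ for all $w$. Then there is
$\xi\in L^q_{w^*}(\F;E^*)$ with $\xi\in\partial^\circ\chi(z)$ a.e.\ and
\[
\ell(w)=\int\langle\xi,w\rangle\,d\mu\quad\text{for all }w\in L^p(\G;E).
\]
\end{prop}
\begin{proof}
By the Hahn--Banach theorem, $\ell$ extends to $L^p(\F;E)$ with the same
sublinear majorant. In particular, if $k$ is the Lipschitz modulus of $\chi$,
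\begin{equation}\label{dom}
|\ell(w)|\le\int k\|w\|\,d\mu .
\end{equation}
Thus for each $y\in D$ the set function $A\mapsto\ell(1_Ay)$ is a
$\mu$-continuous signed measure on $\F$. Its Radon--Nikodym derivative $\xi_y$
satisfies $\xi_y\le\chi^\circ(z;y)$ a.e. Outside one null set, the map
$y\mapsto\xi_y(\omega)$ is $\mathbb{Q}$-linear on $D$ and obeys all these
inequalities. It then extends by continuity to an element $\xi(\omega)$ of
$\partial^\circ\chi(z(\omega),\omega)$, of norm at most $k(\omega)$. Put
$\xi:=0$ on the null set.

The formula for $\ell(w)$ holds when $w$ takes finitely many values in $D$. By
\eqref{dom} and dominated convergence it holds for all $D$-valued
$w\in L^p(\F;E)$, and then for their uniform limits.
\end{proof}

We can now check that \eqref{euler} implies the other natural correction of
\eqref{printed}, in which a subgradient is conditioned instead of the cost.
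For convex integrands this interchange is studied in \cite{rw82}.

\begin{cor}[\bf Euler inclusion with a conditioned subgradient]\label{outside}
In the setting of Theorem~{\rm\ref{main}} there is
$\xi\in L^q_{w^*}(\Sigma_{t+1};E_{t+1}^*)$ such that, almost everywhere,
$\xi\in\partial^\circ_x\varphi_{t+1}(\bar g,\bar h)$ and
\[
0\in\partial^\circ_y\varphi_t(\bar f,\bar g)+\EE[\xi\mid\Sigma_t]
+N^\circ(\bar g;\Phi_t(\bar f)).
\]
\end{cor}
\begin{proof}
After changing $M$ on a null set, we have $\bar g(\omega)\in M(\omega)$ for all
$\omega$. Let $L(\omega)$ be one plus the least Lipschitz constant of
$F(\cdot,\omega)$, and put
\[
H(y,\omega):=\varphi_t(\bar f(\omega),y,\omega)+L(\omega)d_{M(\omega)}(y).
\]
This is a $\Sigma_t$-integrand. Indeed, $L\in L^q(\mu)$ is a countable supremum
of $\Sigma_t$-measurable functions, each set
$\{\omega\mid d_{M(\omega)}(y)<c\}$ is the projection of a set in
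$\Sigma_t\otimes\B(E_{t+1})$, and $d_M(y)\le\|y-\bar g\|$.

By Theorem~\ref{main} and Proposition~\ref{fermat}, the set
$\partial^\circ\Psi(\bar g)\cap(-\partial^\circ H(\bar g))$ is nonempty a.e. It
is described by the countably many measurable inequalities
\[
-H^\circ(\bar g;e)\le\langle y^*,e\rangle\le\Psi^\circ(\bar g;e),\qquad e\in D.
\]
Proposition~\ref{select} gives a selection
$\eta\in L^q_{w^*}(\Sigma_t;E_{t+1}^*)$ of it. By the sum rule,
$-\eta\in\partial^\circ_y\varphi_t(\bar f,\bar g)+N^\circ(\bar g;M)$ a.e.

Let $w\in X_{t+1}$, and use \eqref{count} with $z=\bar g$ and $e=w(\omega)$. By
\eqref{subst}, each difference quotient of $\Psi$ is the conditional
expectation of the corresponding quotient of $\psi$. Hence the $n$th supremum
for $\Psi$ is at most the conditional expectation of the $n$th supremum for
$\psi$. Integration and dominated convergence give
\[
\int\langle\eta,w\rangle\,d\mu\le\int\Psi^\circ(\bar g;w)\,d\mu
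\le\int\psi^\circ(\bar g;w)\,d\mu .
\]
Proposition~\ref{density} now provides a selection
$\xi\in L^q_{w^*}(\Sigma_{t+1};E_{t+1}^*)$ of $\partial^\circ\psi(\bar g)$ with
$\int\langle\xi-\eta,w\rangle\,d\mu=0$ for all $w\in X_{t+1}$. Taking $w=1_Ay$
with $A\in\Sigma_t$ shows that $\eta=\EE[\xi\mid\Sigma_t]$.
\end{proof}

\subsection{Subgradients of the Value Function}

Our last theorem is assertion (V) with the changes called for by
Examples~\ref{ex3} and \ref{ex4}. Regularity and differentiability are required
only along the optimal pair.

\begin{thm}[\bf generalized gradient of the value function]\label{value}
Let $1\le p\le\infty$ and $\bar g\in G_t(\bar f)$. Assume that $G_t$ is locally
upper viable around $\bar f$ and inner semicontinuous at $(\bar f,\bar g)$.
Then $v_t$ is Lipschitzian around $\bar f$, and the following hold.

{\bf(i)} Let $\varphi_t(\cdot,\cdot,\omega)$ be regular at
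$(\bar f(\omega),\bar g(\omega))$ a.e. Then every
$\ell\in\partial^\circ v_t(\bar f)$ has the form
$\ell(w)=\int\langle\xi,w\rangle\,d\mu$, $w\in X_t$, where
\[
\xi\in L^q_{w^*}(\Sigma_t;E_t^*)\quad\text{and}\quad
\xi\in\partial^\circ_x\varphi_t(\bar f,\bar g)\ \text{ a.e.}
\]

{\bf(ii)} Let $\varphi_t(\cdot,\cdot,\omega)$ be strictly differentiable at
$(\bar f(\omega),\bar g(\omega))$ a.e. Then $\partial^\circ v_t(\bar f)$
consists of the single functional $\ell$ given by
$\xi=\nabla_x\varphi_t(\bar f,\bar g)$. If $p>1$, then $v_t$ is strictly
differentiable at $\bar f$ with $\nabla v_t(\bar f)=\ell$.
\end{thm}
\begin{proof}
For $f,f'$ near $\bar f$ the set $G_t(f)$ is nonempty and contained in
$\Gamma_t(f')$. So \eqref{bellman} gives, for every $g\in G_t(f)$,
\begin{equation}\label{basic}
v_t(f')-v_t(f)\le\int\big(\varphi_t(f',g)-\varphi_t(f,g)\big)\,d\mu
\le\|k_t\|_q\|f'-f\|_p .
\end{equation}
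This proves the Lipschitz property.

To prove (i), put $\chi(x,\omega):=\varphi_t(x,\bar g(\omega),\omega)$ and fix
$w\in X_t$. Choose $f_n\to\bar f$ and $\theta_n\downarrow0$ along which the
upper limit $v_t^\circ(\bar f;w)$ is attained. Choose $g_n\in G_t(f_n)$ with
$g_n\to\bar g$, and pass to a subsequence so that
$(f_n,g_n)\to(\bar f,\bar g)$ a.e. The quotients
\[
Q_n:=\frac{\varphi_t(f_n+\theta_nw,g_n)-\varphi_t(f_n,g_n)}{\theta_n}
\]
satisfy $|Q_n|\le k_t\|w\|\in L^1(\mu)$. By regularity,
\[
\limsup_nQ_n\le\varphi_t^\circ(\bar f,\bar g;(w,0))
=\varphi_t'(\bar f,\bar g;(w,0))\le\chi^\circ(\bar f;w)\quad\text{a.e.}
\]
Thus \eqref{basic} and Fatou's lemma yield
$v_t^\circ(\bar f;w)\le\int\chi^\circ(\bar f;w)\,d\mu$. Now apply
Proposition~\ref{density} with $\G=\Sigma_{t-1}$ and $\F=\Sigma_t$.

The first claim in (ii) follows from (i). For the second, let
$f_n,f_n'\to\bar f$, and choose $g_n\in G_t(f_n)$ with $g_n\to\bar g$. Define
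pointwise, with $0/0:=0$,
\[
\rho_n:=\frac{|\varphi_t(f_n',g_n)-\varphi_t(f_n,g_n)
-\langle\xi,f_n'-f_n\rangle|}{\|f_n'-f_n\|}\le2k_t .
\]
Strict differentiability gives $\rho_n\to0$ a.e.\ along any subsequence on
which $f_n,f_n',g_n$ converge a.e. Hence $\rho_n\to0$ in measure. Since
$q<\infty$, dominated convergence gives $\|\rho_n\|_q\to0$. By \eqref{basic}
and H\"older's inequality,
\[
v_t(f_n')-v_t(f_n)-\ell(f_n'-f_n)\le\|\rho_n\|_q\|f_n'-f_n\|_p .
\]
The same argument with $f_n$ and $f_n'$ interchanged gives the matching lower
estimate.
\end{proof}

\section{Concluding Remarks}

We end with three comments on the scope of these results.

\medskip
$\bullet$ Section~5 of \cite{ms19} asks whether regularity can be relaxed and
whether limiting subgradients can be used, although $L^1$ and $L^\infty$ need
not be Asplund. Theorem~\ref{main} answers both questions for the corrected
Euler inclusion, because its proof differentiates only in $E_{t+1}$. We have
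not obtained limiting versions of Corollary~\ref{outside} or
Theorem~\ref{value} for nonregular costs.

\medskip
$\bullet$ For $p=1$, Theorem~\ref{value}(ii) still gives strict
differentiability in the weaker Hadamard sense, since this is equivalent to the
generalized gradient being a singleton \cite[Proposition~2.2.4]{cl83}.
Example~\ref{ex4} shows that the Fr\'echet property can fail.

\medskip
$\bullet$ Inner semicontinuity plays no role in Theorem~\ref{main}. The Euler
inclusion therefore remains valid in models for which the generalized gradient
inclusion for $v_{t+1}$ is not available.

\end{document}
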